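# The largest barrier update for scaled full-Newton steps: a logarithmic gain from exponential convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-Newton step algorithm for linear optimization in $n$ variables when the kernel direction is multiplied by a small constant $\beta$ and the barrier update $\theta$ is at most a fixed fraction of $\beta$. For the finite barrier $(t-1)^2/2$, the largest update that keeps the iterates strictly feasible on every problem, from a centered start, has order $\min\{\beta,\sqrt{\beta/n}\}$. For kernels that satisfy a two-sided curvature bound and are exponentially convex on $(0,1]$, the order is $\min\{\beta,\sqrt{\beta\log(1/\beta)/n}\}$. No invariant neighborhood in the $v$-space can certify this gain, and it does not extend to semidefinite optimization. In particular, the classical Newton direction with a fixed centering parameter and the best safe constant step size needs $\Theta(n/\log n)$ iterations to halve the duality gap.

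*Keywords:* Linear optimization; Interior-point methods; Kernel function; Full-Newton step; Lower bound

## 1. Introduction

Polynomial primal–dual interior-point methods (IPMs) for linear optimization (LO) go back to Kojima et al. [7]. They used the classical Newton direction with a fixed centering parameter and needed $O(n)$ iterations to halve the duality gap; see also [16]. With small updates and full Newton steps, $O(\sqrt n)$ iterations suffice [13]. Peng et al. [12] narrowed this difference by changing the kernel function, and Ai and Zhang [1] removed it by another change of direction. For the unchanged direction with fixed centering we know of no published bound below $O(n)$. Todd and Ye [14] proved a lower bound of order $n^{1/3}$ for a class of long-step methods.

Bai et al. [2] showed that a kernel need not be infinite at the boundary. Later, Wang, Bi and Liu [15] studied the limiting finite barrier $(t-1)^2/2$. Its direction had been used by Liu and Sun [8] and by Zhang and Xu [17], and is a constant multiple of that of Darvay [4]. This kernel is exponentially convex on $[1/2,\infty)$, and [15] uses that property to obtain the $O(\sqrt n)$ bound with full steps.

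In this paper, we ask how large a barrier update $\theta$ this kernel permits, and how much more a longer interval of exponential convexity can give. We leave the constant multiple $\beta$ of the direction free. We treat small $\beta$, with $\theta$ at most a fixed fraction of $\beta$, a range that includes long-step methods with a constant step size. For kernels satisfying the curvature bound (3) below, and for centered starting points, we prove the following.

- If the kernel is exponentially convex on $(t_0,1]$ with $t_0\le1/2$, then full steps are strictly feasible whenever $n\theta^2\le\kappa_0\beta\log(1/\max\{t_0,\beta\})$ (Theorem 4.3).
- This is sharp up to a constant for the kernel of [15] and for all kernels with $t_0=0$ (Theorem 5.4).
- Once $n\theta^2\ge C\beta$, no invariant neighborhood in the $v$-space contains the starting point, and the algorithm fails on a problem of semidefinite optimization (SDO) (Theorem 5.1).

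For the classical direction with fixed centering, the largest safe constant step size is therefore $\Theta((\log n)/n)$ in LO, but $O(1/n)$ in SDO (Corollary 5.6). These results concern the stated directions and do not improve the $O(\sqrt n)$ bound of small-update methods.

By Theorem 5.1, the logarithmic gain cannot be proved one step at a time from the vector $v$. We instead compare long runs of iterates with an algebraic curve and apply Bézout's inequality. Dedieu et al. [5] used Bézout bounds earlier to estimate the curvature of the central path. Recently, Ma et al. [9] analyzed two consecutive Newton steps for complementarity problems, with a different aim. Our hard problems combine a folding construction, whose matrix is that of Murty [10] up to signs, with repeated constraints as in Deza et al. [6].

Sections 2 and 3 describe the algorithm and the kernels. Section 4 proves feasibility, Section 5 gives the lower bounds, and Section 6 contains some remarks.

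We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm or its operator norm. Products, quotients and functions of vectors are componentwise. For a sequence $z^k$ we put $\Delta z^k=z^{k+1}-z^k$.

## 2. Preliminaries

Consider the pair

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Given a strictly feasible $(x,y,s)$, a number $\mu>0$ and a kernel $\psi$, let $v=\sqrt{xs/\mu}$ and $p=-\beta\psi'(v)$. The step is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vp. \tag{1}$$

**Algorithm 1** (full-Newton step IPM with kernel $\beta\psi$)

> **Input:** $\beta>0$, $\theta\in(0,1)$, $\varepsilon>0$, a strictly feasible $(x,y,s)$ and $\mu=\mu_0>0$.
> **while** $n\mu\ge\varepsilon$ **do**
> &emsp; solve (1) and set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$;
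> &emsp; $\mu:=(1-\theta)\mu$;
> **end while**

The algorithm of [15] is the case $\beta=1$, $\psi(t)=(t-1)^2/2$. A run *fails* if, with the stopping test ignored, some iterate is not strictly feasible.

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and have sum $p$. Hence $q=d_x-d_s$ satisfies $\|q\|=\|p\|$, and the step is strictly feasible if $\|p\|<\min_iv_i$. After the step and the update,

$$(1-\theta)(v^+)^2=(v+p/2)^2-q^2/4\ \ge\ v^2+vp-q^2/4. \tag{2}$$

**Lemma 2.1.** *Let $R(\ell)$ be the orthogonal reflection in the subspace $\exp(-\ell)\ker A$. Then $q=R(\ell)p$ for $\ell=\frac12\log(x/s)$. Moreover, $\|R(\ell)-R(\ell')\|\le2\|\ell-\ell'\|_\infty$ for all $\ell,\ell'$.*

**Proof.** We have $\Delta x=\sqrt\mu\exp(\ell)d_x$ and $\Delta s=\sqrt\mu\exp(-\ell)d_s$. So $d_x$ lies in the subspace and $d_s$ in its orthogonal complement. Along the segment from $\ell$ to $\ell'$, the derivative of $R$ is $RDR-D$, where $D=\operatorname{diag}(\ell'-\ell)$. Its norm is at most $2\|D\|$. □

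## 3. Properties of the kernel functions

We call $\psi\in C^2(0,\infty)$ *admissible* if

$$\psi(1)=\psi'(1)=0,\qquad 1\le\psi''(t)\le2\max\{1,t^{-2}\}. \tag{3}$$

Its *slope* is $B=\sup_{t>0}(-\psi'(t))\in[1,\infty]$. It is *exponentially convex* on an interval if $\psi(\sqrt{t_1t_2})\le(\psi(t_1)+\psi(t_2))/2$ there. Equivalently, $t\psi'(t)$ is nondecreasing there.

The kernel $(t-1)^2/2$ is admissible, has $B=1$, and is exponentially convex on $[1/2,\infty)$. The logarithmic kernel $(t^2-1)/2-\log t$ is admissible and exponentially convex on $(0,\infty)$.

From now on $\psi$ is admissible, $\gamma\in(0,1/2]$ is fixed, and

$$0<\beta\le\beta_0,\qquad 0<\theta\le(1-\gamma)\beta, \tag{4}$$

where $\beta_0$ is sufficiently small in terms of $\gamma$. The restriction on $\theta$ lets the iterates keep up with $\mu$: for the two kernels above, a step removes less than the fraction $\beta$ of the duality gap. The letters $C$ and $\kappa$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

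A start is *centered* if $v^0=\nu e$ with $1\le\nu\le1+\theta/(\gamma\beta)$. This includes the $\mu_0$-center, and implies $\nu\le1/\gamma$.

**Lemma 3.1.** *One has $t(1-t)\le-t\psi'(t)\le2(1-t)$ for $t\le1$, and $t-1\le\psi'(t)\le2(t-1)$ for $t\ge1$. If $\psi$ is exponentially convex on $(t_0,1]$, then $-t\psi'(t)\ge1/4$ for $t_0<t\le1/2$.*

**Proof.** Integrate (3). For the last claim, $-t\psi'(t)\ge-\frac12\psi'(\frac12)\ge\frac14$. □

In particular,

$$v_ip_i\le2\beta,\qquad v_i+\lambda p_i\ge\min\{v_i,1\}\quad(0\le\lambda\le1). \tag{5}$$

**Lemma 3.2.** *Let $f(t)=(t-\beta\psi'(t)/2)/\sqrt{1-\theta}$. Then $\theta/2\le f(1)-1\le\theta$. Also $0\le f'(t)\le1-\gamma\beta/4$ for $t\ge\sqrt\beta$, and $f'(t)\ge1-\beta$ for $t\ge1$.*

**Proof.** This follows from (3) and the inequality $(1-\beta/2)^2\le(1-\theta)(1-\gamma\beta/2)$, which holds by (4) when $\beta\le2\gamma$. □

The next lemma describes $N$ identical coordinates on which $q$ vanishes. They will drive the examples of Section 5.

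**Lemma 3.3.** *Let $\mu_0=1$, $K=\lceil1/\beta\rceil$ and $T=2K$. Let $u_0=\nu$ be as in a centered start, and $u_{k+1}=f(u_k)$. For an integer $N\ge1$ put*

$$\zeta_0^k=2\sqrt{N\mu_k}\,u_k,\qquad \alpha=\sqrt N\theta/12 .$$

*Then $\mu_T\ge1/9$ and $0\le-\Delta\zeta_0^k\le C\alpha$ for all $k$. Moreover, $-\Delta\zeta_0^k\ge\alpha$ for $K\le k<T$.*

**Proof.** For small $\beta$ we have $\mu_T\ge(1-\beta)^{2K}\ge1/9$. Lemma 3.2 and induction give

$$\frac{\theta}{2\beta}\bigl(1-(1-\beta)^k\bigr)\le u_k-1\le\frac{4\theta}{\gamma\beta}.$$

The left side is at least $\theta/(4\beta)$ for $k\ge K$. Now use $\Delta\zeta_0^k=-\sqrt{N\mu_k}\,\beta\psi'(u_k)$ and Lemma 3.1. □

## 4. Analysis of the algorithm

In this section $\psi$ is exponentially convex on $(t_0,1]$, where $0\le t_0\le1/2$, and $\Lambda=\log(1/\max\{t_0,\beta\})$. We assume

$$n\theta^2\le\kappa_0\beta\Lambda,\qquad \gamma e\le v^0\le e/\gamma,\qquad \|v^0-e\|\le(1+\sqrt n\,\theta/\beta)/\gamma. \tag{6}$$

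Every centered start satisfies the last two conditions.

Three small constants $a_0<\gamma/4$, $\kappa_0$ and $\beta_0$ are chosen in this order, and the constants $C$ do not depend on them. Put

$$\delta=32\gamma^{-2}\sqrt{\kappa_0\beta\Lambda},\qquad a=\begin{cases}\exp(-\Lambda/10)&\text{if }\exp(-\Lambda/10)\le a_0,\\ \gamma/2&\text{otherwise.}\end{cases}$$

We will show that $\|p\|\le\delta$ and $v\ge ae$ throughout the run. Choose $\kappa_0$ so that

$$\frac{\delta^2}{\gamma^2\beta}\le\Lambda\min\Bigl\{\frac1{100},\frac1{10\log(1/a_0)}\Bigr\}. \tag{7}$$

Since $\log2\le\Lambda\le\log(1/\beta)$, a small $\beta_0$ gives $a\ge\beta^{1/10}$ and $\beta^{3/5}\le\delta\le\beta^{2/5}$. Thus

$$\delta\le a^4,\qquad \beta\le a^4\delta,\qquad \sqrt n\,\theta\le\gamma^2\delta/32. \tag{8}$$

For either value of $a$, Lemma 3.1 gives $-t\psi'(t)\ge\gamma/4$ on $[a,\gamma]$.

### 4.1. Few coordinates are small

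**Lemma 4.1.** *Suppose the iterates $0,\dots,k$ are strictly feasible and satisfy $v^j\ge ae$. Then $\|p^j\|\le\delta$ for $j\le k$, and iterate $k+1$ is strictly feasible. For $j\le k+1$ one has $v^j\le5e/\gamma$, and at most $\delta^2/(\gamma^2\beta)$ entries of $v^j$ are below $\gamma/2$.*

**Proof.** Let $G(v)=\sum_i\max\{\gamma^2-v_i^2,0\}$. We prove by induction that

$$v\le(1+4/\gamma)e,\qquad \|v-e\|\le\frac4{\gamma\beta}\Bigl(\sqrt n\,\theta+\beta+\frac{\delta^2}a\Bigr),\qquad G(v)\le\frac{\delta^2}{2\beta}. \tag{9}$$

These hold initially by (6). The third gives the stated count, because each entry below $\gamma/2$ contributes at least $3\gamma^2/4$ to $G$.

Assume (9) and $v\ge ae$. By Lemma 3.1, $|p_i|\le4\beta|v_i-1|/\gamma$ if $v_i\ge\gamma/2$, and $|p_i|\le2\beta/a$ otherwise. Hence

$$\|p\|\le\frac{16}{\gamma^2}\Bigl(\sqrt n\,\theta+\beta+\frac{\delta^2}a\Bigr)+\frac{2\delta\sqrt\beta}{\gamma a}\le\frac\delta2+C\beta^{3/10}\delta\le\delta<a .$$

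So the step is strictly feasible. By (2) and (5),

$$0\le f(v_i)-v_i^+\le q_i^2/a. \tag{10}$$

Lemma 3.2 now gives

$$v_i^+-1\le(1-\gamma\beta/4)\max\{v_i-1,0\}+\theta,$$

$$\|v^+-e\|\le(1-\gamma\beta/4)\|v-e\|+\sqrt n\,\theta+\delta^2/a .$$

This preserves the first two bounds in (9). If $v_i<\gamma$, then $v_ip_i\ge\beta\gamma/4\ge\beta\gamma^2/2$. If $v_i\ge\gamma$, then $v_i^2+v_ip_i\ge\gamma^2$ by (5). Therefore (2) gives $G(v^+)\le(1-\beta/2)G(v)+\delta^2/4$, which preserves the third bound. □

### 4.2. A small coordinate receives little of the error

In a single step, $q$ can be concentrated on one coordinate. For a coordinate with small $v_i$, this cannot persist.

We use Bézout's inequality in the following form [3, Section 11.5]: the number of real solutions with nonsingular Jacobian of a square polynomial system is at most the product of the degrees.

**Lemma 4.2.** *Let $a\le a_0$, $\eta=a^{2/3}$ and $H=\lceil\eta/\delta\rceil$. Suppose that $v^j\ge ae$ for all $j<k+H$, and that $v_i^k\le2a$. Then*

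$$\sum_{j=k}^{k+H-1}(q_i^j)^2\le CH\delta^2a^{1/5}.$$

**Proof.** Renumber the iterates so that $k=0$. Rescale the variables so that $\mu_0=1$ and $x^0=s^0=v^0=:u$; this does not change $v,p,q$. Let $I=\{l:u_l<\gamma/2\}$, and let $\bar I$ be its complement. Then $i\in I$ and $\eta\le H\delta\le2\eta$. Lemma 4.1 and (7) give

$$|I|\le\tfrac1{10}\log(1/a),\qquad 2^{|I|}\le a^{-1/10}. \tag{11}$$

Let $g$ equal $p^0$ on $\bar I$ and zero on $I$. Below, $0\le j<H$ and $\ell^j=\frac12\log(x^j/s^j)$.

*Step 1: slowly varying quantities.* By (8) and (10), one iteration changes $v$ by at most $C\delta$ in norm, so $\|v^j-u\|\le C\eta$. For small $a_0$, the entries of $v^j$ are therefore at least $\gamma/4$ on $\bar I$ and at most $1$ on $I$. Since $\psi''\le2a^{-2}$ on $[a,\infty)$ and $\|p_I^0\|\le2\beta\sqrt{|I|}/a$, we get from (8)

$$\|p^j-g\|\le C\delta a^2. \tag{12}$$

On $\bar I$, each step changes $x_l$ and $s_l$ by a relative amount at most $C\delta$. Hence $\|\ell^j_{\bar I}\|_\infty\le C\eta$. Also $1-\mu_j\le H\beta\le C\eta$. The formulas for $\Delta x$ and $\Delta s$ in the proof of Lemma 2.1 now give $\|(\Delta x^j+\Delta s^j-g)_{\bar I}\|\le C\eta\delta$. By summation,

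$$\|(x^j+s^j-2u-jg)_{\bar I}\|\le C\eta^2. \tag{13}$$

On $I$, each step changes $xs$ by $\mu(vp+d_xd_s)$, whose norm there is at most $2\beta\sqrt{|I|}+\delta^2$. Over $H$ steps this adds up to at most $Ca^4$. So $\omega^j=\sqrt{x^js^j}$ satisfies

$$\|(\omega^j-u)_I\|\le Ca^3,\qquad \omega^j_l\ge a/2\quad(l\in I). \tag{14}$$

*Step 2: a comparison curve.* For $t\in\mathbb R$ consider the following equations in vectors $X,S\in\mathbb R^n$:

$$X-u\in\ker A,\quad S-u\in\operatorname{range}A^T,\quad X_IS_I=u_I^2,\quad (X+S)_{\bar I}=(2u+tg)_{\bar I}. \tag{15}$$

With $X_I>0$, these are the optimality conditions for minimizing

$$u^TX-\sum_{l\in I}u_l^2\log X_l+\tfrac12\|(X-2u-tg)_{\bar I}\|^2$$

over $u+\ker A$. This function has compact sublevel sets and a positive definite Hessian. So (15) has a unique solution $(X(t),S(t))$ with $X_I>0$, and it is smooth in $t$.

Define $L(t)$ by $L_I=\log(X_I/u_I)$ and $L_{\bar I}=0$. Differentiating (15) gives $\exp(-L)X'+\exp(L)S'=g$. As in Lemma 2.1, the difference of these two terms is $R(L)g$. Hence

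$$(R(L)g)_i=2u_iL_i'. \tag{16}$$

*Step 3: the iterates follow the curve.* Let $t\in[j,j+1]$. The vectors $x^j-X(t)$ and $s^j-S(t)$ are orthogonal. By (13), the indices in $\bar I$ contribute at most $\frac14\|(x^j+s^j-X-S)_{\bar I}\|^2\le C\eta^4$ to their inner product. An index $l\in I$ contributes

$$(\omega^j_l)^2+u_l^2-2\omega_l^ju_l\cosh(\ell_l^j-L_l)\le(\omega_l^j-u_l)^2-\omega_l^ju_l(\ell^j_l-L_l)^2 .$$

By (14), $\|(\ell^j-L)_I\|\le C\eta^2/a=Ca^{1/3}$. Together with Step 1, this gives $\|\ell^j-L(t)\|_\infty\le Ca^{1/3}$. Lemma 2.1, (12), (16) and $u_i\le 2a$ now yield

$$|q_i^j|\le4a\int_j^{j+1}|L_i'(t)|\,dt+C\delta a^{1/3}. \tag{17}$$

*Step 4: the curve oscillates little.* For $0\le t\le H$, the orthogonality of $X-u$ and $S-u$ gives

$$2\sum_{l\in I}u_l^2(\cosh L_l-1)\le t^2\|g\|^2/4\le\eta^2 .$$

Thus $|L_i(t)|\le\log(2+\eta^2/a^2)\le\log(1/a)$.

Let $\lambda$ be a regular value of $L_i$, and append $X_i=u_i\exp(\lambda)$ to (15). This gives $2n+1$ equations in $(X,S,t)$, of which $|I|$ are quadratic and the rest linear. Every $t$ with $L_i(t)=\lambda$ gives a nonsingular solution. Indeed, the linearization of (15) is solved only by multiples of $(X',S',1)$, and $X_i'\ne0$. So there are at most $2^{|I|}$ such $t$.

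Almost every $\lambda$ is regular, and the total variation of $L_i$ is the integral over $\lambda$ of the number of preimages. By (11),

$$\int_0^H|L_i'(t)|\,dt\le2a^{-1/10}\log(1/a).$$

Summing (17) and using $H\delta\ge a^{2/3}$, we obtain

$$\sum_j|q_i^j|\le CH\delta\bigl(a^{7/30}\log(1/a)+a^{1/3}\bigr)\le CH\delta a^{1/5}.$$

Since $|q_i^j|\le\delta$, the lemma follows. □

### 4.3. Iteration bound

**Theorem 4.3.** *There are $\kappa_0,\beta_0>0$, depending only on $\gamma$, with the following property. Let $\psi$ be admissible and exponentially convex on $(t_0,1]$, where $0\le t_0\le1/2$, and assume (4) and (6). Then all iterates of Algorithm 1 are strictly feasible. For $\varepsilon\le n\mu_0$, it stops after at most $1+\theta^{-1}\log(n\mu_0/\varepsilon)$ iterations with $x^Ts\le25\varepsilon/\gamma^2$.*

**Proof.** By Lemma 4.1, it suffices to show that $v^k\ge ae$ for all $k$. If $a=\gamma/2$, then $\Lambda<10\log(1/a_0)$. By (7) and Lemma 4.1, no entry can then fall below $\gamma/2$.

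Now let $a\le a_0$, and suppose that $k$ is the first index with $v_i^k<a$ for some $i$. By (2) and (5), $\min\{v_i^2,1\}$ falls by at most $\delta^2/4$ per step. Since $H\delta^2\le a^2$ and $v_i^0\ge\gamma$, we have $k>H$ and $a\le v_i^j\le2a$ for $k-H\le j<k$. In these steps $v_ip_i\ge\beta/4$ by Lemma 3.1. By (2) and Lemma 4.2,

$$(v_i^k)^2\ge a^2+\frac H4\bigl(\beta-C\delta^2a^{1/5}\bigr).$$

By (7), $\delta^2\le\beta\log(1/a)$. So the bracket is positive when $a_0$ is small, a contradiction. □

## 5. Lower bounds

In this section we fix a centered start $v^0=\nu e$ with $\mu_0=1$, and use the notation of Lemma 3.3.

### 5.1. Invariant neighborhoods and semidefinite optimization

A set $\mathcal N$ of positive vectors is an *invariant neighborhood* if, for every LO problem and every strictly feasible point with $v\in\mathcal N$, the step is strictly feasible and $v^+\in\mathcal N$. Any analysis that preserves a bound on a proximity function of $v$ from one iteration to the next produces such a set.

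**Theorem 5.1.** *Let $\psi$ be admissible and assume (4). There is a constant $C$ such that the following hold if $n\theta^2\ge C\beta$.*

*(i) No invariant neighborhood contains $\nu e$.*

*(ii) The Nesterov–Todd version of Algorithm 1 fails from this start on an SDO problem of order $n$.*

**Proof.** (i) Any $q$ with $\|q\|=\|p\|$ occurs for some problem: take $x=s=\sqrt\mu\,v$ and $\ker A=\operatorname{span}\{p+q\}$. At each step choose $q=(\|p\|,0,\dots,0)$. By (2), the last $N=n-1$ entries of $v^k$ equal $u_k$, and $w^k=\mu_k(v_1^k)^2$ satisfies

$$w^{k+1}=w^k+h^k-\chi(\Delta\zeta_0^k)^2,\qquad h^k=\mu_kv_1^kp_1^k\le2\beta, \tag{18}$$

with $\chi=1/4$. If all $T$ steps were strictly feasible, we would have $0<w^T\le\gamma^{-2}+2\beta T-\chi K\alpha^2$. This is false for large $C$, since $K\alpha^2\ge N\theta^2/(144\beta)$.

(ii) Let $N=n-2$, and consider the block diagonal matrices

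$$X(z,g)=\begin{pmatrix}1&z\\z&g\end{pmatrix}\oplus z\sqrt{2/N}\,I_N,\qquad S(z,g)=\begin{pmatrix}g&-z\\-z&1\end{pmatrix}\oplus z\sqrt{2/N}\,I_N .$$

Differences of matrices in the first family are orthogonal to differences in the second. Start at $z=\nu\sqrt{N/2}$ and $g=z^2+\nu^2$, where $XS=\nu^2I$. Take the first family as the primal affine space and the initial $S$ as the cost matrix.

On a block where $XS=\mu v^2I$, the Nesterov–Todd [11] form of the last equation in (1) is $\Delta X\,S+X\Delta S=-\beta\mu v\psi'(v)I$. On the first block $XS=wI$ with $w=g-z^2$, and for steps within the two families the left side is $(\Delta g-2z\Delta z)I$. The second block determines $\Delta z$, and the first then determines $\Delta g$. So the unique Newton step stays in the families, and $z^k=\zeta_0^k/\sqrt8$. Hence (18) holds with $\chi=1/8$, and we conclude as before. □

**Remark 5.2.** These constructions also apply to the algorithm of [15] itself, where $\beta=1$, started at $v^0=e$. There $\lim_k(u_k-1)\ge\theta/(1-\theta)$, and (18) reads $(1-\theta)(v_1^+)^2=v_1-\chi N(u_k-1)^2$. Since $t-(1-\theta)t^2\le1/(4(1-\theta))$, the number $v_1^2$ eventually falls by a fixed amount per step if $4\chi N\theta^2>1-\theta$. So no invariant neighborhood contains $e$ when $(n-1)\theta^2>1-\theta$, and the SDO version can fail when $(n-2)\theta^2>2(1-\theta)$.

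### 5.2. Hard linear optimization problems

The proof of Theorem 5.1(i) uses a new problem at each step. We now construct a single LO problem on which the run fails.

A *cell* is a pair of scalars $(x^k,s^k)$ whose *input* $\xi^k=x^k-s^k$ is prescribed. It starts with $x^0,s^0>0$ and $x^0s^0=\nu^2$. While both scalars are positive, it evolves by

$$s\Delta x+x\Delta s=h,\qquad h=-\beta\mu v\psi'(v),\qquad v=\sqrt{xs/\mu}.$$

Its *output* is $\zeta=x+s$. With $w=xs$ we have $\zeta^2=\xi^2+4w$ and

$$\zeta\Delta\zeta=\xi\Delta\xi+2h,\qquad \Delta w=h+\tfrac14\bigl((\Delta\zeta)^2-(\Delta\xi)^2\bigr),\qquad \zeta s^+=s(\zeta-\Delta\xi)+h. \tag{19}$$

By Lemma 3.1, $-2\beta w\le h\le2\beta$. Putting $\tau=|\xi|/\zeta<1$ and $\iota=2|h|/\zeta$, we get

$$\bigl|\,|\Delta\zeta|-\tau|\Delta\xi|\,\bigr|\le\iota. \tag{20}$$

A *chain* consists of $J$ cells with inputs $\xi_j^k=\zeta_{j-1}^k-\lambda_j$ for $1\le j\le J$. Here $\zeta_0$ is the sequence of Lemma 3.3, and the *offsets* $\lambda_j$ are constants. A cell does not affect its predecessors.

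**Lemma 5.3.** *Suppose $2(N+J+T)\le n$, and some cell of a chain loses positivity within $T$ steps. Then Algorithm 1 fails within $T$ steps on an LO problem with $n$ variables and $v^0=\nu e$.*

**Proof.** Add $N$ cells with zero input; each has output $\zeta_0/\sqrt N$. Add $T$ further cells, with input and output vectors $\xi_*,\zeta_*\in\mathbb R^T$ and $\xi_*^0=0$. We choose their inputs step by step so that the vectors $\Delta\xi_*^k$ have the same Gram matrix as the vectors $(\Delta\zeta_J^k,\Delta\zeta_*^k)$.

Suppose this holds for the steps before $k<T$. There is then a linear isometry $U$ from the span of the latter vectors to the span of the former that matches them. Let $P$ be the orthogonal projector onto its domain, and let $e_*\in\mathbb R^T$ be a unit vector orthogonal to its range. The map

$$F(z)=UPz+\|z-Pz\|e_*$$

is nonexpansive, preserves norms, and satisfies $F(z)^TUz'=z^Tz'$ for $z'$ in the domain of $U$. By (19), $\Delta\zeta_*^k$ is an affine function of $\Delta\xi_*^k$ whose linear part has norm less than one. The contraction principle gives a solution of $\Delta\xi_*^k=F(\Delta\zeta_J^k,\Delta\zeta_*^k)$, which extends the Gram identity. Continue up to the first loss of positivity in any cell.

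Collect all cells in vectors $x^k,s^k$. For any two steps $j,k$, the sum over all cells of $\Delta\zeta^j\Delta\zeta^k-\Delta\xi^j\Delta\xi^k$ telescopes to zero. This says that

$$(\Delta x^j)^T\Delta s^k+(\Delta s^j)^T\Delta x^k=0 .$$

Hence $\hat x=(x,s)$ and $\hat s=(s,x)$ satisfy $(\Delta\hat x^j)^T\Delta\hat s^k=0$ for all $j,k$. Pad them to length $n$ with pairs that start at $(\nu,\nu)$ and obey the last equation of (1) with $\Delta x=0$.

Choose $A$ of full row rank with kernel spanned by the $\Delta\hat x^k$, and put $b=A\hat x^0$ and $c=\hat s^0$. Every constructed step solves (1), so the sequence is the run of Algorithm 1. □

**Theorem 5.4.** *There are $C_0,\beta_0>0$, depending only on $\gamma$, with the following property. Let $\psi$ be admissible and assume (4). Suppose that $B\le\beta^{-1/2}$, or that $\psi$ is exponentially convex on $(0,1]$. If*

$$n\theta^2\ge C_0\,\beta\min\{B,\log(1/\beta)\},$$

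*then Algorithm 1 fails within $2\lceil1/\beta\rceil$ steps on some LO problem with $n$ variables and the given centered start.*

**Proof.** Put $\Gamma=\min\{B,\log(1/\beta)\}$. We first choose a large constant $M$ and then $\beta_0$; the constants $C,\kappa$ do not depend on $M$. Let $N=\lceil144M\beta\Gamma/\theta^2\rceil$, so that

$$M\beta\Gamma\le\alpha^2\le2M\beta\Gamma .$$

Our chains have $J\le C\log(1/\beta)\le K$ cells. As $K\le2\beta/\theta^2$, the choice $C_0=600M$ gives $2(N+J+T)\le n$. Suppose the theorem is false. By Lemma 5.3, every such chain then stays positive for $T$ steps, whatever its offsets.

***Case 1: $\Gamma=\log(1/\beta)$.*** Norms of sequences are taken over $0\le k<T$. Let $E=\|\Delta\zeta_0\|^2$, so that $K\alpha^2\le E\le CK\alpha^2$. We show that each cell can remove only a bounded amount from $E$, while a suitable chain removes a fixed fraction of it.

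Sum the second identity in (19) over the steps, and use $w^T>0$ and $h\le2\beta$. For every cell this gives

$$\|\Delta\zeta\|^2\ge\|\Delta\xi\|^2-C,\qquad \sum_{k:\,h^k<0}|h^k|\le C+\tfrac14\|\Delta\zeta\|^2. \tag{21}$$

Let $r_1=\zeta_0^0-\zeta_0^T$ and $r_{j+1}=0.7r_j$. Let $J$ be the first index with $r_J\le\alpha/2$, so that $J\le C\log(1/\beta)$. We will choose

$$\lambda_1\in[\zeta_0^T,\zeta_0^0],\qquad \lambda_{j+1}\in[0.5r_j,\,0.7r_j].$$

The interval for $\lambda_j$ has length at least $r_j/4$.

*A pointwise bound on $\iota$.* Split $\iota=\iota_++\iota_-$ according to the sign of $h$. We have $\iota_+^0=0$, and we claim that

$$\iota_+^k\le m_k:=C\bigl(|\Delta\xi^{k-1}|+\sqrt\beta\bigr)\qquad(k\ge1). \tag{22}$$

If $B\le\beta^{-1/2}$, this follows from $2h/\zeta\le h/\sqrt w\le\beta B$ for $h>0$. Otherwise $\psi$ is exponentially convex on $(0,1]$. Then Lemma 3.1, (5) and $\mu\ge1/9$ give $w+h\ge\beta/36$, so

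$$\zeta\zeta^+\ge sx^++xs^+=2w+h\ge\beta/36 .$$

Also $\zeta^+\ge(1-\beta)\zeta-|\Delta\xi|$, by (19) and $h\ge-\beta\zeta^2/2$. Thus $\beta/\zeta^+\le72(\zeta^++|\Delta\xi|)$. Since $\iota_+\le4\beta/\zeta$, considering the cases $\zeta^+\le\sqrt\beta$ and $\zeta^+>\sqrt\beta$ proves (22).

*Choice of the offsets.* Suppose $\lambda_1,\dots,\lambda_{j-1}$ have been chosen with $\|\Delta\zeta_{j-1}\|\le2\sqrt E$. For cell $j$, the numbers $m_k$ do not depend on $\lambda_j$, and $\sum_km_k\le CK\alpha$. Moreover,

$$\iota_+^k\le\min\Bigl\{\frac{4\beta}{|\zeta_{j-1}^k-\lambda_j|},\,m_k\Bigr\}.$$

The square of the right side has integral $16\beta m_k$ over $\lambda_j\in\mathbb R$. By averaging, some $\lambda_j$ in the prescribed interval gives

$$\|\iota_+\|^2\le C\beta K\alpha/r_j\le CE\beta/(\alpha r_j).$$

When $h<0$ we have $\iota^2\le h^2/w\le2\beta|h|$. So (21) gives $\|\iota_-\|\le\sqrt\beta\,(C+\|\Delta\zeta_j\|)$. Combined with (20), this yields first $\|\Delta\zeta_j\|\le C\sqrt E$ and then $\|\iota_-\|\le C\sqrt{\beta E}$. The $r_j$ form a geometric sequence with $r_J>0.35\alpha$. Hence

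$$\sum_{l\le j}\|\iota_l\|\le C\bigl(\sqrt\beta/\alpha+J\sqrt\beta\bigr)\sqrt E=o(\sqrt E)\qquad(\beta\to0). \tag{23}$$

By (20), $\|\Delta\zeta_j\|\le\sqrt E+\sum_{l\le j}\|\iota_l\|\le2\sqrt E$, so the induction continues up to $J$.

*The contradiction.* For each $k$, (20) gives

$$|\Delta\zeta_J^k|\le\Bigl(\prod_j\tau_j^k\Bigr)|\Delta\zeta_0^k|+\sum_j\iota_j^k .$$

Call step $k$ *good* if this inequality holds with $0.9$ in place of the product. This is the case if some $\tau_j^k\le0.9$.

If all $\tau_j^k>0.9$, induction on $j$ gives $|\xi_j^k|\le r_j$ and $0<\zeta_j^k<r_j/0.9$. If this happens at both $k$ and $k+1$, where $K\le k<T$, then $|\Delta\zeta_J^k|<0.9\alpha$ and step $k$ is again good.

So of any two consecutive steps in $[K,T)$, at least one is good. By (23),

$$\|\Delta\zeta_J\|\le\bigl(E-0.19\lfloor K/2\rfloor\alpha^2\bigr)^{1/2}+o(\sqrt E)\le\sqrt{(1-\kappa)E}.$$

But (21) gives $\|\Delta\zeta_J\|^2\ge E-CJ$. Thus $E\le C\log(1/\beta)$, which contradicts $E\ge M\log(1/\beta)$ for large $M$.

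***Case 2: $\Gamma=B\le\log(1/\beta)$.*** We feed the last cell a triangular wave. Each sweep of the wave lowers its product $w$, until one step leaves the orthant.

Write $\omega=\sqrt w$. Since $\Delta x\Delta s\le h^2/(4w)$, every cell satisfies

$$\Delta\omega\le h/(2\omega)\le\beta B/2. \tag{24}$$

As $h\le0$ when $\omega\ge1$, we always have $\omega\le1/\gamma$. Consequently $\iota\le|h|/\omega\le C\beta B$.

*The wave.* Let $r=32/\gamma^2$ and $r_j=2^{J-j}r$, where $J$ is the least integer with $2r_1\ge\zeta_0^0-\zeta_0^T$. Then $2\le J\le C\log(1/\beta)$ and $J\beta B=o(\alpha)$. Take

$$\lambda_1=(\zeta_0^0+\zeta_0^T)/2,\qquad \lambda_j=r_j\ \ (1<j<J),\qquad \lambda_J=r+\lambda,$$

where $|\lambda|\le1$ will be chosen last.

Define $t_1=\xi_1$ and $t_{j+1}=|t_j|-r_{j+1}$. Then $|t_j|$ is the distance from $\xi_1+r_1$ to the nearest odd multiple of $r_j$. As a function of $\xi_1$, the number $t_J$ is a triangular wave with slopes $\pm1$ and amplitude $r$. For $l<j$, odd multiples of $r_l$ are even multiples of $r_j$, so $|t_l|+|t_j|\ge r_j$.

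Consider a time at which $|t_J|\le r/2$. Then $|t_j|\ge r/2$ for $j<J$. For each integer $l\ge0$, at most $l+1$ of these numbers are below $2^lr$. Hence $\sum_{j<J}1/|t_j|\le8/r$. Since $0\le\zeta_j-|\xi_j|\le2/(\gamma^2|\xi_j|)$, induction on $j$ gives $|\xi_j-t_j|\le1$ for $j<J$, and

$$\sum_{j<J}(\zeta_j-|\xi_j|)\le1,\qquad |\xi_J-t_J|\le2,\qquad \prod_{j<J}\tau_j\ge1-4/r .$$

By (20), $|\Delta\xi_J^k|\ge\alpha/2$ at such a time if $K\le k<T$. At all times, $|\Delta\xi_J^k|\le C_1\alpha$ for a constant $C_1$ depending only on $\gamma$.

*The last cell.* Divide $[K,T)$ into blocks of $\lceil4r/\alpha\rceil$ steps, discarding any remainder. In each block $t_J$ passes through all of $[-r/2,r/2]$. During that passage, $\xi_J$ crosses $[-r/2+3,\,r/2-3]$ in steps of size between $\alpha/2$ and $C_1\alpha$. By (24), the increases of $\omega=\omega_J$ within a block total at most $C\alpha/M$.

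Suppose a block starts with $\omega=\omega_0\ge\alpha/20$. We claim that it ends with $\omega\le\omega_0-\kappa\alpha$. For large $M$ this is clear if $\omega$ falls below $\omega_0/2$ in the block. Otherwise $\omega_0/2\le\omega\le2\omega_0$ throughout it. At least $\omega_0/(C_1\alpha)$ steps of the passage start with $|\xi_J|\le\omega_0+C_1\alpha\le C\omega_0$. In these steps $\tau_J\le1-\kappa$, so (19) and (20) give

$$\Delta w\le2\beta-\kappa\alpha^2+C\alpha\beta B\le-\kappa\alpha^2/2 .$$

Each of them lowers $\omega$ by at least $\kappa\alpha^2/(8\omega_0)$, and the claim follows.

There are at least $\kappa\alpha/\beta\ge\kappa M/\alpha$ blocks, and $\omega\le1/\gamma$. So for large $M$ some block starts with $\omega<\alpha/20$. From then on, through the last block,

$$\omega\le\alpha/20+C\alpha/M\le\alpha/16 .$$

This holds for every $|\lambda|\le1$.

In the passage of the last block, choose a step $k$ with $|\zeta_{J-1}^k-r|\le C_1\alpha$. The number $d=\Delta\xi_J^k$ does not depend on $\lambda$, and $|d|\ge\alpha/2$. Choose $\lambda$ so that $\xi_J^k=-d/2$; then $|\lambda|\le2C_1\alpha\le1$. By the symmetry between $x$ and $s$, we may assume $d>0$. Then $s\ge d/2$ and $\zeta\le d/2+2\omega\le3d/4$. By (19),

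$$\zeta s^+\le-d^2/8+2\beta<0$$

for $M>64$, a contradiction. □

### 5.3. The sharp bounds

Let $\theta^*$ be the supremum of those $\theta\le(1-\gamma)\beta$ for which Algorithm 1, started at the $\mu_0$-center, fails on no LO problem with $n$ variables. Theorems 4.3 and 5.4 give the following.

**Corollary 5.5.** *Let $\beta\le\beta_0$. Up to factors depending only on $\gamma$,*

$$\theta^*\asymp\min\{\beta,\sqrt{\beta/n}\}\qquad\text{for }\psi(t)=(t-1)^2/2,$$

*and*

$$\theta^*\asymp\min\{\beta,\sqrt{\beta\log(1/\beta)/n}\}$$

*for every admissible kernel that is exponentially convex on $(0,1]$.*

**Corollary 5.6.** *Fix $\sigma\in(0,1)$. Consider the feasible primal–dual method that takes a constant step size $\beta\in(0,1]$ along the direction defined by*

$$s\Delta x+x\Delta s=\sigma\frac{x^Ts}n\,e-xs .$$

*Start from a point whose products $x_is_i$ are within a fixed factor of each other. There are constants $\kappa_1,C_2>0$, depending only on $\sigma$ and this factor, such that the following hold for all large $n$.*

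*(i) For $\beta=\kappa_1(\log n)/n$, all iterates are strictly feasible on every LO problem. The duality gap is reduced by a factor $\varepsilon\le1/2$ in $O\bigl(\frac n{\log n}\log\frac1\varepsilon\bigr)$ iterations.*

*(ii) For $\beta\ge C_2(\log n)/n$, the method fails on some LO problem started on its central path.*

*(iii) For $\beta\ge C_2/n$, its Nesterov–Todd version fails on some SDO problem of order $n$ started on its central path.*

**Proof.** Each step multiplies the duality gap by $1-(1-\sigma)\beta$. The method is therefore Algorithm 1 with the logarithmic kernel, $\mu=\sigma x^Ts/n$ and $\theta=(1-\sigma)\beta$. For a small fixed $\gamma$, the starting conditions in (6) hold, and a point of the central path is a centered start with $\nu=\sigma^{-1/2}$.

For $\beta\le\beta_0$, apply Theorems 4.3, 5.4 and 5.1. For $\beta>\beta_0$, the first step from the central path has $p=-\theta\nu e$. By (2), it fails for $q=(\|p\|,0,\dots,0)$ once $\sqrt n\,\theta>2$. □

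## 6. Conclusions and remarks

For small multiples of the finite barrier of [15], no analysis can give an update of larger order than $\sqrt{\beta/n}$ in the range (4). Extending exponential convexity to the boundary improves this order by exactly $\sqrt{\log(1/\beta)}$, subject to $\theta\le(1-\gamma)\beta$. The gain is invisible to invariant neighborhoods in the $v$-space, and a single $2\times2$ semidefinite block destroys it.

A finite barrier that depends on $\beta$ can attain the full gain. For $0<\rho\le1/8$, the shifted logarithmic kernel with $\psi'(t)=t-(1+\rho)/(t+\rho)$ is admissible, has $B=1+1/\rho$, and is exponentially convex for $t\ge\rho^{1/3}$. With $\rho=\beta^{1/3}$, Theorems 4.3 and 5.4 again match.

For general finite barriers, the factors $\log(1/\max\{t_0,\beta\})$ and $\min\{B,\log(1/\beta)\}$ in these theorems need not match. We have not optimized the constants, and our lower bounds do not cover adaptive step sizes.
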